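\documentclass[12pt]{scrartcl}
\usepackage{enumerate,amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cost of dependent waiting times in optimal multiple stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple stopping problems with random waiting times are usually solved for i.i.d.\ waiting times. We ask by what factor the value can drop if the waiting times keep their common distribution and stay independent of the reward process, but depend on each other. For $n$ rights and non-negative rewards we determine the worst factor for every distribution, up to absolute constants. Its largest possible order is $\log n/\log\log n$. It is bounded for each distribution with finite mean, and for Pareto distributions it is unbounded only at tail index one. Our strategies sometimes spend rights for nothing. If exercising at reward zero is forbidden, the worst factor over all distributions rises to $2\log n+O(\log\log n)$.
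\end{abstract}

\section{Introduction}
This paper is concerned with the role of independence in optimal multiple stopping. The holder of a swing option with $n$ rights and reward process $Y\ge0$ has to solve the problem
\[
\text{Maximize }\E(Y(\tau_1)+\dots+Y(\tau_n))\text{ subject to }\tau_i+\delta_i\le\tau_{i+1}.
\]
Classically the waiting times $\delta_i$ all equal one constant, see \cite{CT} and \cite{CD}. Christensen, Irle and J\"urgens \cite{CIJ} let them be random variables with an arbitrary joint distribution. Their house-selling example uses i.i.d.\ waiting times, as do the solutions in \cite{CL} and \cite{LYZ} and the closely related models for reusable resources, see e.g.\ \cite{RST}.

In practice long delays may come in runs, and the dependence between delays is harder to estimate than their distribution. So suppose that each $\delta_i$ has distribution $F$ and that the vector of waiting times is independent of the filtration carrying $Y$. How much of the value computed for i.i.d.\ waiting times can the holder count on? We write $\Gamma_n(F)$ for the largest possible ratio of the i.i.d.\ value to the true value. The precise formulation is given in Section~\ref{model}.

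Such ratios were introduced as correlation gaps in \cite{ADSY}, where they are bounded for classes of set functions. For a constant reward on an interval our question concerns first passage times of sums with given marginals; compare \cite{WPY} for such sums and \cite{BPS} for a universal lower bound on expected passage times. In that special case the ratio is at most $4$, see \eqref{renewal}. We know of no earlier bounds for general rewards, where the ratio turns out to be unbounded.

Our main tool is a comparison principle, proved in Section~\ref{comparison}. The holder follows a timetable whose speed is drawn at random and, when delayed, spends rights as fast as possible to catch up. In Section~\ref{identical} we show that this is optimal in the worst case up to an absolute constant. Theorem~\ref{main} states that, for every $n$ and every $F$ not concentrated at $0$,
\[
\tfrac1{5000}\,(1+J_n(F))\le\Gamma_n(F)\le160\,(1+J_n(F)),
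\]
where $J_n(F)$ counts certain doublings of the truncated mean of $F$. It follows that $\sup_F\Gamma_n(F)$ is of order $\log n/\log\log n$. We have not optimized the constants.

In Section~\ref{second} we study a second model, in which a right may be exercised only at a positive reward. A different strategy is needed there, and it also yields the leading constant: the worst ratio over all $F$ is $2\log n+O(\log\log n)$. Section~\ref{pareto} treats Pareto waiting times in both models. It shows that the freedom to throw rights away can be worth a factor of order $\log n$.

\section{The model and first properties}\label{model}
We work in the setting of \cite{CIJ}. The filtration $\mathfrak F=(\F_t)_{t\ge0}$ satisfies the usual conditions. The reward process $Y$ is adapted, non-negative and right-continuous, with $\E\sup_tY(t)<\infty$ and $Y(\infty):=\limsup_{t\to\infty}Y(t)$.

\subsection{Formulation of the problem}
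Let $\delta=(\delta_1,\dots,\delta_{n-1})$ have values in $[0,\infty)^{n-1}$. A \emph{strategy} is a vector $(\tau_1,\dots,\tau_n)$ of $[0,\infty]$-valued times with $\tau_{i+1}\ge\tau_i+\delta_i$. Here $\tau_1$ is an $\mathfrak F$-stopping time, and $\tau_{i+1}$ is a stopping time of the smallest right-continuous enlargement of $\mathfrak F$ for which $\tau_1+\delta_1,\dots,\tau_i+\delta_i$ are stopping times. Let $V_n(Y,\delta)$ be the supremum of $\E\sum_iY(\tau_i)$ over all strategies.

By induction, $\tau_i$ is measurable with respect to $\F_\infty\vee\sigma(\delta_1,\dots,\delta_{i-1})$. On the other hand, $\delta_1,\dots,\delta_i$ are known to the holder at time $\tau_i+\delta_i$ if this is finite, since each is a difference of two stopping times that have then occurred. They may therefore be used in choosing $\tau_{i+1}$.

Throughout, $F$ is a distribution on $[0,\infty)$ that is not concentrated at $0$. Extending the probability space if necessary, let $D,D_1,D_2,\dots$ be i.i.d.\ with distribution $F$ and independent of $\F_\infty$. We write
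\[
S_j:=D_1+\dots+D_j,\qquad V_n(Y,F):=V_n(Y,(D_1,\dots,D_{n-1})).
\]

\begin{defi}\label{defgamma}
$\Gamma_n(F)$ is the smallest constant such that
\[
V_n(Y,F)\le\Gamma_n(F)\,V_n(Y,\delta)
\]
for all filtered spaces, all reward processes $Y$, and all vectors $\delta$ that are independent of $\F_\infty$ and whose components have distribution $F$.
\end{defi}

Clearly $\Gamma_n(F)\ge1$.

\begin{rem}
If either restriction on $\delta$ is dropped, the ratio can be of order $n$ for trivial reasons. First let $Y=1_{[0,1)}$, let $\delta_1=1-\delta_2$ be uniform on $\{0,1\}$, and let $\delta_i=0$ for $i\ge3$. The value is at most $2$, whereas independent waiting times with these marginals give at least $n/4$. Secondly let $B\in\F_0$ have probability $1/n$, and let $Y=n1_B1_{[0,1)}$ and $\delta_i=1_B$. The value is $1$, whereas $V_n(Y,F)\ge(1-1/e)n$.
\end{rem}

\subsection{Doublings of the truncated mean}
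Let $\bar F(x):=\P(D>x)$ and $\mu(x):=\E(D\wedge x)=\int_0^x\bar F(y)\,dy$. For $x>0$ put
\[
k(x):=\frac{\mu(x)}x\in(0,1],\qquad \eps(x):=\frac{\bar F(x)}{k(x)}\in[0,1].
\]
The function $k$ is non-increasing, and $\eps$ is the elasticity $x\mu'(x+)/\mu(x)$ of $\mu$.

\begin{defi}\label{defJ}
$J_n(F)$ is the largest $J\ge0$ for which there are $0<x_1<\dots<x_J$ with
\[
\mu(x_{j+1})\ge2\mu(x_j)\ \ (j<J),\qquad\sum_{j=1}^J\eps(x_j)\le1,\qquad k(x_j)\ge\frac1n\ \ (j\le J).
\]
\end{defi}

So $J_n(F)$ counts how often the truncated mean can double and then become almost flat, on the scales that $n$ waiting times can reach.

\begin{lem}\label{doubling}
\begin{enumerate}[(i)]
\item If $x>0$ and $\mu(y)\ge2\mu(x)$, then $y\ge2x$ and $k(y)\le2\eps(x)k(x)$.
\item $\sup_FJ_n(F)\le(1+o(1))\log n/\log\log n$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim in (i) holds because $k$ is non-increasing. The second follows from $\mu(y)/2\le\mu(y)-\mu(x)\le y\bar F(x)$. For $J\ge2$ points as in Definition~\ref{defJ}, part (i) and the inequality of arithmetic and geometric means give
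\[
\frac1n\le k(x_J)\le\prod_{j<J}2\eps(x_j)\le\Bigl(\frac2{J-1}\Bigr)^{J-1}.
\]
This shows that $J_n(F)$ is finite and proves (ii).
\end{proof}

\subsection{Exercise plans}
A \emph{plan} is a random measure $m$ on $[0,\infty]$ of total mass $n$ such that $(m([0,t]))_{t\ge0}$ is $\mathfrak F$-adapted. Its quantiles
\[
Q(x):=\inf\{t\ge0;\ m([0,t])>x\},\qquad x\in[0,\infty],\quad\inf\emptyset:=\infty,
\]
are $\mathfrak F$-stopping times, and its value is
\[
v(m):=\E\int Y\,dm=\E\int_0^nY(Q(x))\,dx.
\]
If $Q(x)<\infty$, then
\begin{equation}\label{quantile}
m([0,Q(x)))\le x\le m([0,Q(x)])\qquad\text{and}\qquad m([0,t))>x\ \text{ for }t>Q(x).
\end{equation}
We also need the truncated renewal function
\[
N_n(x):=\sum_{j=0}^{n-1}\P(S_j<x),\qquad x\ge0.
\]
A strategy for i.i.d.\ waiting times becomes a plan when the waiting times are averaged out. Property (i) below is the usual capacity constraint in linear relaxations for reusable resources, compare \cite{RST}.

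\begin{lem}\label{plan}
For every strategy $\tau$ for the waiting times $D_1,\dots,D_{n-1}$ there is a plan $m$ with $v(m)=\E\sum_iY(\tau_i)$ such that, for all $t\in[0,\infty)$ and $x>0$,
\begin{enumerate}[(i)]
\item $\int_{[0,t]}\bar F(t-s)\,m(ds)\le1$,
\item $m([t,t+x])\le2/k(x)$,
\item $m([t,t+x))\le N_n(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
See \ref{proofplan}.
\end{proof}

Markov's inequality for $\sum_{i\le j}(D_i\wedge x)$ gives
\begin{equation}\label{markov}
\P(S_j\ge x)\le jk(x).
\end{equation}
For $\tau_i=S_{i-1}$ the plan constructed in \ref{proofplan} has $m([0,x))=N_n(x)$. Hence \eqref{markov} and (ii) yield a version of the renewal estimate in \cite{Eri}:
\begin{equation}\label{renewal}
\tfrac12\min\{n,1/k(x)\}\le N_n(x)\le2\min\{n,1/k(x)\}.
\end{equation}
The lower bound does not use independence. For $Y=1_{[0,x)}$, dependence therefore costs at most a factor $4$.

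\section{Comparison principle for the problem}\label{comparison}
We now show how to carry out a plan when the waiting times are dependent. For a plan $m$ put $\phi_\infty:=0$ and
\[
\phi_t(x):=\sup_{y>0}\ m((t-y,t])\min\{1,x/y\},\qquad t,x\in[0,\infty).
\]
The supremum may be restricted to rational $y$, so $\phi$ is jointly measurable. As a supremum of subadditive functions $\phi_t$ is subadditive, and $\phi_t(x)\ge m((t-x,t])$.

We need the one-sided Hardy--Littlewood maximal inequality in the following form.

\begin{lem}\label{maximal}
Let $c>0$ and $b_1,\dots,b_{n-1}\ge0$. Let $B$ be the set of all $i\le n$ such that $c(b_j+\dots+b_{i-1})\ge i-j$ for some $1\le j<i$. Then $\#\{i\in B;\ i\le I\}\le c\sum_{l<I}b_l$ for $I=1,\dots,n$.
\end{lem}

\begin{proof}
See \ref{proofmaximal}.
\end{proof}

\begin{thm}\label{principle}
Let $m$ be a plan, let $\delta$ be arbitrary waiting times and let $a\ge1$. Suppose that
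\[
\E(\phi_\sigma(\delta_i)\mid\F_\infty)\le a\quad\text{a.s.}
\]
for each $i$ and each $\mathfrak F$-stopping time $\sigma$. Then $v(m)\le16a\,V_n(Y,\delta)$.
\end{thm}

\begin{proof}
Let $c:=1/(4a)$. For a speed $u\in(0,c]$ and a phase $\eta\in[0,1)$ define
\[
\sigma_i:=Q\Bigl(\frac{i-\eta}u\Bigr),\qquad\tau_1:=\sigma_1,\qquad\tau_{i+1}:=\max\{\sigma_{i+1},\tau_i+\delta_i\}.
\]
This is the recursion of a single-server queue; it is used for an approximation in \cite{CIJ}. It defines a strategy, and $\tau_i=\max_{j\le i}(\sigma_j+\delta_j+\dots+\delta_{i-1})$.

For $x\in(0,n)$ let $B_x$ be the set of Lemma~\ref{maximal} for $b_l=\phi_{Q(x)}(\delta_l)$. It does not depend on $u$ or $\eta$. Suppose that $x=(i-\eta)/u$ and $\tau_i\ne\sigma_i$. Then $t:=\sigma_i=Q(x)$ is finite, and for some $j<i$ the sum $s:=\delta_j+\dots+\delta_{i-1}$ exceeds $t-\sigma_j$. By \eqref{quantile} and subadditivity,
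\[
\frac{i-j}c\le\frac{i-j}u\le m([\sigma_j,t])\le m((t-s,t])\le\sum_{l=j}^{i-1}\phi_t(\delta_l).
\]
Thus $\tau_i=Q(x)$ whenever $i\notin B_x$.

Now choose $u$ and $\eta$ independently and uniformly. For fixed $u$ substitute $x=(i-\eta)/u$, so that $i=\lceil ux\rceil$ and $|d\eta|=u\,dx$. Since $u\le1$, every $x\in(0,n)$ occurs. We obtain
\[
V_n(Y,\delta)\ge\E\int_0^nY(Q(x))\,w(x)\,dx,\qquad w(x):=\frac1c\int_0^cu\,1_{\{\lceil ux\rceil\notin B_x\}}\,du.
\]
Each value of $\lceil ux\rceil$ is taken on a $u$-interval of length at most $1/x$. Hence by Lemma~\ref{maximal}
\[
w(x)\ge\frac c2-\frac1x\,\#\{i\in B_x;\ i\le\lceil cx\rceil\}\ge\frac c2-\frac cx\sum_{l<\lceil cx\rceil}\phi_{Q(x)}(\delta_l).
\]
The last sum has at most $cx$ terms, so $\E(w(x)\mid\F_\infty)\ge c/2-ac^2=1/(16a)$. Since $Y(Q(x))$ is $\F_\infty$-measurable, the claim follows.
\end{proof}

The randomized strategy in the proof uses only $m$ and $a$. The holder need not know the joint distribution of the waiting times. As a first application we compare the general model of \cite{CIJ} with the classical one. Let $V_n(Y,d)$ be the value for the constant waiting time $d>0$.

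\begin{cor}\label{constant}
If $\E(\delta_i\mid\F_\infty)\le b$ a.s.\ for all $i$, then $V_n(Y,d)\le16(1+b/d)V_n(Y,\delta)$.
\end{cor}

\begin{proof}
The counting measure $m$ of a strategy for the constant waiting time is a plan with $m((t-y,t])\le1+y/d$. Therefore $\phi_t(x)\le1+x/d$.
\end{proof}

\section{The identically distributed case}\label{identical}
To apply Theorem~\ref{principle} to the plans of Lemma~\ref{plan} we have to estimate $\int\phi_t\,dF$. This is where $J_n(F)$ enters.

\begin{lem}\label{estimate}
Let $\nu$ be a measure on $[0,\infty)$ of mass at most $n$, with $\int\bar F\,d\nu\le1$ and $\nu([0,y])k(y)\le2$ for all $y>0$. Let $\phi(x):=\sup_{y>0}\nu([0,y))\min\{1,x/y\}$. Then
\[
\E\phi(D)\le10J_n(F)+5.
\]
\end{lem}

\begin{proof}
Write $J=J_n(F)$. The non-empty sets among
\[
I_l:=\{y>0;\ 2^l\le\mu(y)<2^{l+1}\},\qquad l\in\mathbb Z,
\]
partition $(0,\infty)$ into intervals; we consider only these. Let $\nu_l$ be the restriction of $\nu$ to $I_l$, and let $s_l:=\sup_{y\in I_l}\nu_l([0,y])/y$. Then $\nu_l([0,y])\le\min\{\nu(I_l),s_ly\}$ for all $y>0$, so
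\[
\phi(x)\le\nu(\{0\})1_{\{x>0\}}+\sum_l\min\{\nu(I_l),s_lx\}.
\]
If $\mu(D)\ge2^{l+1}$, then $D>y$ for all $y\in I_l$. Moreover $\E(D;\mu(D)<2^{l+1})\le2^{l+1}$, because $\E(D;D\le y)\le\mu(y)$ for all $y$. Consequently
\[
\E\min\{\nu(I_l),s_lD\}\le\int\bar F\,d\nu_l+2^{l+1}s_l.
\]
Summing over $l$ and using $2^l/y\le k(y)$ on $I_l$, we get
\[
\E\phi(D)\le1+2\sum_l\sup_{y\in I_l}\nu_l([0,y])k(y).
\]
It remains to show that $\sum_l\theta_l\le5J+2$ for any finite choice of points $y_l\in I_l$, where $\theta_l:=\nu_l([0,y_l])k(y_l)\le2$. We split the indices into three groups.

Those with $k(y_l)<1/n$ contribute at most $1$, since $\nu$ has mass at most $n$. Those with $\eps(y_l)>1/(J+1)$ satisfy
\[
\theta_l\le(J+1)\,\nu_l([0,y_l])\bar F(y_l)\le(J+1)\int\bar F\,d\nu_l,
\]
so they contribute at most $J+1$. Of the remaining indices at most $J$ are even and at most $J$ are odd, because $J+1$ of the same parity would give points as in Definition~\ref{defJ}. They contribute at most $4J$.
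\end{proof}

For the converse we gather waiting times of similar size into runs. The reward will be such that a run which is met at the wrong moment lasts beyond all remaining rewards. Spending rights to get through it is then useless.

\begin{lem}\label{runs}
Let $0<x_1<\dots<x_K$ satisfy $\mu(x_{j+1})\ge2\mu(x_j)$, $\sum_j\eps(x_j)\le1/4$ and $k(x_K)\ge2/n$. Then there are a deterministic step function $Y$ and a stationary sequence $(\delta_i)$ with marginal distribution $F$ such that, for the trivial filtration,
\[
V_n(Y,F)\ge K/8\qquad\text{and}\qquad V_n(Y,\delta)\le146.
\]
\end{lem}

\begin{proof}
Write $k_j=k(x_j)$. By Lemma~\ref{doubling}(i) we have $x_{j+1}\ge2x_j$ and $k_{j+1}\le k_j/2$. Put
\[
T_j:=2\sum_{i>j}x_i,\qquad W_j:=[T_j,T_j+x_j),\qquad Y:=\sum_{j=1}^Kk_j1_{W_j}.
\]
The windows occur in the order $W_K,\dots,W_1$, and $W_j$ is followed by a gap of length $x_j$. For each $j$, all windows are over by time $T_j+4x_j$.

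\emph{Independent waiting times.} Let $n_j:=\lceil1/(2k_j)\rceil\le1/k_j$. If no waiting time is running at $T_j$, the holder exercises at $T_j$ and then at each expiry, until $n_j$ rights have been used or $W_j$ is over. Otherwise $W_j$ is skipped. This takes at most $\sum_j1/k_j\le2/k_K\le n$ rights; the others are given the time $\infty$.

A window is skipped only if an exercise in some earlier window $W_i$ was followed by a waiting time greater than $x_i$. This has probability at most $\sum_in_i\bar F(x_i)\le\sum_i\eps(x_i)\le1/4$. Given that $W_j$ is not skipped, all $n_j$ exercises fit with probability $\P(S_{n_j-1}<x_j)\ge1/2$, by \eqref{markov}. They earn $n_jk_j\ge1/2$. Hence $V_n(Y,F)\ge3K/16\ge K/8$.

\emph{Construction of $\delta$.} Let $x_0:=0$ and $A_j:=(x_{j-1},x_j]$ for $1\le j\le K$. Let $A_0$ be the rest of $[0,\infty)$, and put $p_j:=\P(D\in A_j)$. For $j\ge1$,
\begin{equation}\label{classmean}
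\E(D;D\in A_j)\ge\mu(x_j)-x_j\bar F(x_j)-\mu(x_{j-1})\ge\mu(x_j)/4.
\end{equation}
In particular $p_j\ge k_j/4$. Put $\lambda_0:=1$ and
\[
\lambda_j:=\lceil32p_j/k_j\rceil\le36p_j/k_j,\qquad j\ge1.
\]
A \emph{run of type $j$} consists of $\lambda_j$ independent variables with distribution $F(\,\cdot\mid A_j)$. For $j\ge1$ their sum has mean $M\ge8x_j$ by \eqref{classmean}, and variance at most $x_jM$. By Chebyshev's inequality it is at least $4x_j$ with probability at least $1/2$.

Let $\bar\lambda:=(\sum_{j=0}^Kp_j/\lambda_j)^{-1}$ and $\pi_j:=\bar\lambda p_j/\lambda_j$. The sequence $\delta$ starts with an initial run, which has type $j$ with probability $p_j$ and is cut to a uniformly chosen length in $\{1,\dots,\lambda_j\}$. It continues with independent runs that have type $j$ with probability $\pi_j$, and so have mean length $\bar\lambda$. The current type and the remaining length form a Markov chain. Its initial distribution gives weight $p_j/\lambda_j$ to each state of type $j$, and this distribution is invariant. So $\delta$ is stationary with marginal distribution $F$.

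\emph{The value for $\delta$.} Fix a strategy and assign the $i$-th right to the run containing $\delta_i$. A non-initial run is \emph{opened in $W_j$} if its first index $i$ satisfies $i\le n$ and $\tau_i\in W_j$. Let $O_j$ be the number of such runs. Since $\tau_i$ is a.s.\ a function of $\delta_1,\dots,\delta_{i-1}$, the event that a given run is opened in $W_j$ is determined by the earlier runs. It is thus independent of the type and the entries of that run.

If a run opened in $W_j$ has type $j$ and sum at least $4x_j$, no later run is opened in any window. There is therefore at most one such run in total, and
\[
\sum_{j=1}^K\frac{\pi_j}2\,\E O_j\le1.
\]
The runs opened in $W_j$ earn, within $W_j$, an expected reward of at most $k_j\bar\lambda\,\E O_j\le36\pi_j\,\E O_j$. These amounts add up to at most $72$.

All other exercises in $W_j$ belong to a single run, namely that of the first exercise in $W_j$. If its type is $0$, it contributes one exercise. The same holds if its type exceeds $j$, since its entries then exceed $x_j$. So these exercises earn at most
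\[
\sum_{j=1}^Kk_j\Bigl(1+\sum_{i=1}^j\lambda_i\Bigr)\le2+2\sum_{i=1}^Kk_i\lambda_i\le74.\qedhere
\]
\end{proof}

Together the two lemmas give our main result.

\begin{thm}\label{main}
For all $n$ and all distributions $F$ on $[0,\infty)$ not concentrated at $0$,
\[
\frac{1+J_n(F)}{5000}\le\Gamma_n(F)\le160\,(1+J_n(F)).
\]
The upper bound remains true if each $\delta_i$ is only assumed to be independent of $\F_\infty$ separately. The lower bound holds already for deterministic rewards and stationary waiting times.
\end{thm}

\begin{proof}
Write $J=J_n(F)$ and take a plan $m$ as in Lemma~\ref{plan}. For finite $t$ let $\nu$ be the image of $m|_{[0,t]}$ under $s\mapsto t-s$. It satisfies the assumptions of Lemma~\ref{estimate}, with $\phi=\phi_t$. If $\delta_i$ has distribution $F$ and is independent of $\F_\infty$, then for every $\mathfrak F$-stopping time $\sigma$
\[
\E(\phi_\sigma(\delta_i)\mid\F_\infty)=\int\phi_\sigma\,dF\le10J+5.
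\]
Theorem~\ref{principle} now gives the upper bound.

For the lower bound we may assume $J\ge5$, as $\Gamma_n(F)\ge1$. Take $x_1,\dots,x_J$ as in Definition~\ref{defJ}. Among $x_1,\dots,x_{J-1}$ keep the $K:=\lfloor(J-1)/4\rfloor$ points with the smallest values of $\eps$. These values add up to at most $1/4$. Each point $x$ that is kept satisfies $1/n\le k(x_J)\le k(x)/2$ by Lemma~\ref{doubling}(i). Lemma~\ref{runs} yields $\Gamma_n(F)\ge K/1168$, and so $1+J\le4K+5\le5000\,\Gamma_n(F)$.
\end{proof}

\begin{cor}\label{bounded}
If $\E D<\infty$, or if $\bar F$ is regularly varying at infinity with index $-\alpha$ for some $\alpha\in[0,1)$, then $\sup_n\Gamma_n(F)<\infty$.
\end{cor}

\begin{proof}
Since $\eps(x)\to1$ as $x\downarrow0$, there is $x_*>0$ with $\eps>1/2$ on $(0,x_*)$. At most one of the points in Definition~\ref{defJ} lies there. In the first case this gives $J_n(F)\le2+\log_2(\E D/\mu(x_*))$. In the second case $\eps(x)\to1-\alpha$ as $x\to\infty$ by Karamata's theorem, and $\eps\ge\bar F>0$. Hence $J_n(F)\le1/\inf\eps<\infty$.
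\end{proof}

\subsection{Example: A worst distribution}
Let $F$ be concentrated on the integers $x_j=4^j(j!)^2$, $j\ge1$, with $\P(D\ge x_j)=(j!)^{-2}$. Then
\[
4^j\le\mu(x_j)\le\sum_{i\le j}4^i\le2\cdot4^j,\qquad k(x_j)\ge(j!)^{-2},\qquad\eps(x_j)\le(j+1)^{-2}.
\]
So $J_n(F)\ge J$ whenever $(J!)^2\le n$, that is, $J_n(F)\ge(\frac12-o(1))\log n/\log\log n$. With Lemma~\ref{doubling}(ii) and Theorem~\ref{main} we obtain the following. Here $\asymp$ means that the ratio of the two sides stays between positive constants as $n\to\infty$.

\begin{cor}\label{order}
$\sup_F\Gamma_n(F)\asymp\log n/\log\log n$, and this order is attained by one distribution that does not depend on $n$.
\end{cor}

Our bounds do not determine a leading constant in Corollary~\ref{order}.

\section{A second model without worthless exercises}\label{second}
The strategy of Theorem~\ref{principle} catches up with its timetable whatever the reward may be. A contract may exclude this, for instance by allowing exercise only on certain dates or only in the money. We therefore call a strategy \emph{thrifty} if $Y(\tau_i)>0$ a.s.\ on $\{\tau_i<\infty\}$ for all $i$. Let $V_n^+$ be the value over thrifty strategies. Define $\Gamma_n^+(F)$ as in Definition~\ref{defgamma}, with $V_n^+$ on both sides. The relevant quantity is now
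\[
\kappa_n(F):=\max\{1,\E N_n(D)\}=\max\Bigl\{1,\sum_{j=0}^{n-1}\P(S_j<D)\Bigr\}.
\]

Instead of catching up, the holder will pause. We cut the plan into blocks by means of a least concave majorant, as in isotonic regression. The holder is active in the last fraction $\xi$ of every block, with the same random $\xi$ for all blocks. For constant $r$ the next lemma is a first passage bound of the kind studied in \cite{BPS}. The point is that the constant $1/2$ survives for arbitrary $r$.

\begin{lem}\label{pause}
Let $r\ge0$ be a step function on $[0,n)$ with finitely many steps, and put $r(\infty):=0$. There are maps $z_\xi:[0,\infty)\to[0,n)\cup\{\infty\}$, $\xi\in(0,1)$, with the following properties.
\begin{enumerate}[(i)]
\item $z_\xi(s+s')\ge z_\xi(s)+s'$ for all $s,s'\ge0$.
\item If $a\ge1$ and $R_0,\dots,R_{n-1}\ge0$ are random variables with $\E R_i\le ia$, then
\[
\int_0^1\sum_{i=0}^{n-1}\E\,r(z_\xi(R_i))\,d\xi\ge\frac1{2a}\int_0^nr(x)\,dx.
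\]
\end{enumerate}
\end{lem}

\begin{proof}
The least concave majorant of $t\mapsto\int_0^tr$ on $[0,n]$ is piecewise linear. Let $0=t_0<\dots<t_p=n$ be its vertices and $\rho_1\ge\dots\ge\rho_p\ge\rho_{p+1}:=0$ its slopes. It touches the function at each $t_l$, so
\begin{equation}\label{late}
\int_y^{t_l}r(x)\,dx\ge\rho_l(t_l-y)\qquad\text{for }t_{l-1}\le y\le t_l.
\end{equation}
Put
\[
z_\xi(s):=s+(1-\xi)t_l\quad\text{if }\xi t_{l-1}\le s<\xi t_l,\qquad z_\xi(s):=\infty\quad\text{if }s\ge\xi n.
\]
Then $z_\xi(s)-s$ is non-decreasing, which is (i).

Fix $s$ and let $\Xi_l:=\{\xi\in(0,1);\ \xi t_{l-1}\le s<\xi t_l\}$. If this interval is non-empty, its left endpoint is $s/t_l$. Hence $\xi\mapsto z_\xi(s)$ maps it affinely onto a subinterval of $[t_{l-1},t_l]$ with right endpoint $t_l$. Also $|\Xi_1|+\dots+|\Xi_l|=(1-s/t_l)^+$. By \eqref{late} and summation by parts,
\[
\int_0^1r(z_\xi(s))\,d\xi\ge\sum_{l=1}^p\rho_l|\Xi_l|=\sum_{l=1}^p(\rho_l-\rho_{l+1})(1-s/t_l)^+.
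\]
For $0<t\le n$ Jensen's inequality gives
\[
\sum_{i=0}^{n-1}\E(1-R_i/t)^+\ge\sum_{i=0}^{n-1}(1-ia/t)^+\ge\int_0^n(1-ya/t)^+\,dy=\frac t{2a}.
\]
Since $\sum_l(\rho_l-\rho_{l+1})t_l=\int_0^nr$, this proves (ii).
\end{proof}

\begin{prop}\label{thrifty}
Let $a\ge1$. Let the vector $\delta$ be independent of $\F_\infty$, with arbitrary marginals satisfying $\E N_n(\delta_i)\le a$. Then $V_n(Y,F)\le2a\,V_n^+(Y,\delta)$.
\end{prop}

\begin{proof}
Take a plan as in Lemma~\ref{plan} and move its mass on $\{t<\infty;\ Y(t)=0\}$ to $\infty$. Since $Y$ is progressive, the result $m$ is a plan. It still satisfies Lemma~\ref{plan}(iii), and its value has not decreased. By Fubini's theorem, for almost every $x\in[0,n)$,
\begin{equation}\label{positive}
Y(Q(x))>0\quad\text{a.s.\ on }\{Q(x)<\infty\}.
\end{equation}
Let $h$ be the reciprocal of a positive integer. Define $r$ on each cell $[lh,(l+1)h)\subseteq[0,n)$ as the average of $x\mapsto\E Y(Q(x))$ over that cell, so that $\int_0^nr=v(m)$. For $\xi\in(0,1)$ and $\eta\in[0,h)$ put
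\[
R_i:=\sum_{l\le i}(N_n(\delta_l)+h),\qquad X_i:=h\lfloor z_\xi(R_{i-1})/h\rfloor+\eta,\qquad\tau_i:=Q(X_i),
\]
where $\lfloor\infty\rfloor:=\infty$. By Lemma~\ref{pause}(i), $X_{i+1}\ge X_i+N_n(\delta_i)$. If we had $\tau_{i+1}<\tau_i+\delta_i$, then \eqref{quantile} would give
\[
m([\tau_i,\tau_i+\delta_i))>X_{i+1}-X_i\ge N_n(\delta_i),
\]
contradicting Lemma~\ref{plan}(iii). Furthermore $X_1$ is deterministic, and $X_{i+1}$ is a finitely-valued function of $\delta_1,\dots,\delta_i$, which are known at time $\tau_i+\delta_i$. Thus $\tau$ is a strategy. By \eqref{positive} it is thrifty for almost every $\eta$.

The $X_i$ are independent of $\F_\infty$. Therefore the average of $\E Y(\tau_i)$ over $\eta$ is at least $\E\,r(z_\xi(R_{i-1}))$. Lemma~\ref{pause}(ii) gives $V_n^+(Y,\delta)\ge v(m)/(2(a+h))$. Now let $h\downarrow0$.
\end{proof}

\begin{rem}
If $F$ is the point mass at $d$, then $N_n(x)\le1+x/d$. So for $\delta$ independent of $\F_\infty$ the constant $16$ in Corollary~\ref{constant} improves to $2$. In particular, such waiting times with means at most $d$ always retain a quarter of the classical value $V_n(Y,d)$.
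\end{rem}

The constant $2$ is asymptotically exact for every $F$ with $\kappa_n(F)\to\infty$. Let $H_n:=1+\frac12+\dots+\frac1n$.

\begin{thm}\label{sharp}
For all $n$ and $F$, with $\kappa=\kappa_n(F)$,
\[
2\kappa-4\log\kappa-12\le\Gamma_n^+(F)\le2\kappa.
\]
Consequently $2H_n-4\log H_n-12\le\sup_F\Gamma_n^+(F)\le2H_n$.
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{thrifty}. For the lower bound we may assume that its left side is positive. Then $1<\kappa=\E N_n(D)\le n$.

For $0<u\le1$ let $q(u):=\inf\{x\ge0;\ \bar F(x)\le u\}$. This function is non-increasing, it maps the uniform distribution to $F$, and $\P(D\ge q(u))\ge u$. Hence
\begin{equation}\label{geometric}
\P(S_j<q(u))\le(1-u)^j,\qquad N_n(q(u))\le\min\{n,1/u\}.
\end{equation}
Put $L:=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ and $K:=\lfloor L/\kappa\rfloor<L$. Use the trivial filtration. Let $Y$ be the indicator of $K$ consecutive windows $[T_l,T_l+w_l)$, where $w_l:=q(l/L)$, $T_1:=0$ and $T_{l+1}:=T_l+w_l+G$ for a large gap $G$.

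Let $U$ be uniform on $(0,1)$, let $U_i$ be the fractional part of $U+i/L$, and put $\delta_i:=q(U_i)$. Exactly one of $U_1,\dots,U_L$ is below $1/L$, and its index $\iota$ is uniformly distributed. We have $\delta_{\iota+l-1}\ge w_l$ for $l\le K$. A thrifty strategy cannot exercise in the gaps. By induction it satisfies $\tau_{\iota+l-1}\ge T_l$ for $l\le K+1$, as long as the index is at most $n$. So it earns at most $\iota-1+K$, and
\begin{equation}\label{depvalue}
V_n^+(Y,\delta)\le L\Bigl(\frac12+\frac1\kappa\Bigr).
\end{equation}

For the waiting times $D_i$, exercise whenever this is possible inside a window. Let $Z_1:=\min\{j\ge0;\ S_j\ge w_1\}$. Define $Z_2$ in the same way from $w_2$ and $D_{Z_1+1},D_{Z_1+2},\dots$, and so on, and let $Z:=Z_1+\dots+Z_K$. On $\{\max_{i<n}D_i\le G\}$ the strategy earns $Z\wedge n$. The $Z_l$ are independent, and $\E Z_l^2\le2L^2/l^2$ by \eqref{geometric}. So $\operatorname{Var}Z\le4L^2$. Moreover $\E Z_l\ge N_n(w_l)$ and $(K+1)/L\ge1/\kappa$, whence
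\begin{align*}
\E Z&\ge L\int_{1/L}^{(K+1)/L}N_n(q(u))\,du
\ge L\Bigl(\kappa-\int_0^{1/L}\min\{n,1/u\}\,du-\int_{1/\kappa}^1\frac{du}u\Bigr)\\
&=L\bigl(\kappa-1-\log(n/L)-\log\kappa\bigr)\ge L(\kappa-2-2\log\kappa).
\end{align*}
The last expression is at most $n$. Therefore
\[
\E(Z\wedge n)\ge(\E Z)\wedge n-\E|Z-\E Z|\ge L(\kappa-4-2\log\kappa).
\]
Letting $G\to\infty$ and using \eqref{depvalue} we obtain
\[
\Gamma_n^+(F)\ge\frac{2(\kappa-4-2\log\kappa)}{1+2/\kappa}\ge2\kappa-4\log\kappa-12.
\]

Finally, $S_j<D$ forces $D$ to be the strict maximum of $D,D_1,\dots,D_j$. So $\P(S_j<D)\le1/(j+1)$ and $\kappa_n(F)\le H_n$. For $D=e^{\beta U}$ these probabilities tend to $1/(j+1)$ as $\beta\to\infty$. Hence $\sup_F\kappa_n(F)=H_n$, which gives the last claim.
\end{proof}

\section{Example: Pareto waiting times}\label{pareto}
Let $\bar F(x)=\min\{1,x^{-\alpha}\}$ for a fixed $\alpha>0$. Implied constants may now depend on $\alpha$. By Theorem~\ref{sharp} and \eqref{renewal},
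\[
\Gamma_n^+(F)\asymp\kappa_n(F)\asymp\E\min\{n,1/k(D)\}.
\]
For $\alpha\ne1$, Corollary~\ref{bounded} shows that $\Gamma_n(F)$ is bounded. If $\alpha>1$, then $1/k(D)\le D$, so $\kappa_n(F)$ is bounded as well. If $\alpha<1$, then $x^{-\alpha}\le k(x)\le x^{-\alpha}/(1-\alpha)$ for $x\ge1$. Since $D^{-\alpha}$ is uniformly distributed, $\kappa_n(F)\asymp\log n$.

Now let $\alpha=1$. For $x\ge1$ we have $\mu(x)=1+\log x$ and $\eps(x)=1/\mu(x)$. For $n\ge2$ define $y_n$ by $k(y_n)=1/n$, so that $\mu(y_n)\sim\log n$. The points with $\mu(x_j)=2^j\le\mu(y_n)$, $j\ge1$, satisfy Definition~\ref{defJ}. Conversely, any points satisfying it lie in $(0,y_n]$, and at most one of them is below $1$. Hence $J_n(F)=\log_2\log n+O(1)$. Also
\[
\E\min\{n,1/k(D)\}=\int_1^{y_n}\frac{dx}{x(1+\log x)}+\frac n{y_n}=\log\log n+O(1).
\]
We arrive at the following orders of growth.
\[
\begin{array}{c|ccc}
&\alpha<1&\alpha=1&\alpha>1\\\hline
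\Gamma_n(F)&1&\log\log n&1\\
\Gamma_n^+(F)&\log n&\log\log n&1
\end{array}
\]
For $\alpha<1$ and large $n$, the reward and the stationary waiting times from the proof of Theorem~\ref{sharp}, with $G$ large, thus satisfy
\[
V_n(Y,\delta)\ge\frac{V_n^+(Y,F)}{\Gamma_n(F)}\ge c_\alpha\log n\cdot V_n^+(Y,\delta)
\]
with some $c_\alpha>0$. In this example a holder who never exercises at reward zero earns only a vanishing fraction of the value of the option.

\appendix
\section{Appendix: Some proofs}
\subsection{Proof of Lemma \ref{plan}}\label{proofplan}
Let $m$ be the sum of regular conditional distributions of $\tau_1,\dots,\tau_n$ given $\F_\infty$. Since $Y$ is $\mathcal B([0,\infty])\otimes\F_\infty$-measurable, $\E\int Y\,dm=\E\sum_iY(\tau_i)$. By induction, each $\tau_i$ is a stopping time of the filtration $\bigcap_{s>t}(\F_s\vee\sigma(D_1,D_2,\dots))$, $t\ge0$. As the $D_i$ are independent of $\F_\infty$, the variable $m([0,t])$ is $\F_s$-measurable for every $s>t$. By the usual conditions $m$ is a plan.

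Put $\mathcal H_i:=\F_\infty\vee\sigma(D_1,\dots,D_{i-1})$. Then $\tau_1,\dots,\tau_i$ are $\mathcal H_i$-measurable, and $(D_i,D_{i+1},\dots)$ is independent of $\mathcal H_i$.

For (i) note that the intervals $[\tau_i,\tau_i+D_i)$, $i\le n$, are disjoint. So for fixed $t$, almost surely,
\[
1\ge\sum_{i=1}^n\P(\tau_i\le t<\tau_i+D_i\mid\F_\infty)=\int_{[0,t]}\bar F(t-s)\,m(ds).
\]
The right side is right-continuous in $t$, so one null set serves for all $t$.

Integrating (i) over the times in $[t,t+2x]$ gives $2x\ge m([t,t+x])\,\mu(x)$, which is (ii).

For (iii) let $C_i\in\mathcal H_i$ be the event that $i$ is the first index with $\tau_i\ge t$. The number of exercises in $[t,t+x)$ is at most
\[
\sum_{i=1}^n1_{C_i}\sum_{j=0}^{n-1}1_{\{D_i+\dots+D_{i+j-1}<x\}}.
\]
Conditioning on $\F_\infty$ proves (iii) almost surely for all rational $t$ and $x$. For general $t$ and $x$, every compact subinterval of $[t,t+x)$ lies in some $[t',t'+x')$ with rational $t'\ge0$ and rational $x'\le x$. Since $N_n$ is non-decreasing, (iii) follows.

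On the exceptional null set we put all the mass of $m$ at $\infty$.\qed

\subsection{Proof of Lemma \ref{maximal}}\label{proofmaximal}
Take the largest $i\in B$ with $i\le I$, and a corresponding $j<i$. Repeat this with $j$ in place of $I$ for as long as possible. The resulting sets $\{j+1,\dots,i\}$ cover $\{i\in B;\ i\le I\}$, and the sets $\{j,\dots,i-1\}$ are disjoint subsets of $\{1,\dots,I-1\}$. Adding the inequalities $i-j\le c(b_j+\dots+b_{i-1})$ proves the claim.\qed

\end{document}
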